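# HOW CLOSELY LIFTED COVERS APPROXIMATE A LINEAR INEQUALITY IN 0–1 VARIABLES

Claude

*Autonomous unpublished manuscript*

Facets of the integer hull of a linear inequality in $n$ 0–1 variables can be generated from minimal covers by lifting, one at a time, variables fixed at zero (up-lifting) or at one (down-lifting). We determine the order of the worst-case integrality gap of the relaxation formed by these facets and the bounds $0\le x\le 1$. It is governed by the number of rounds of down-lifting, that is, by how often the two operations alternate.

Without down-lifting the gap is $\Theta(n)$ for covering objectives and $(1+o(1))\ln n/\ln\ln n$ for packing objectives. With one round the gaps are $\Theta(\log^* n)$ and $\Theta(\log^{**} n)$. As long as the number of rounds is fixed, each further round descends two levels of the inverse Ackermann hierarchy. With unrestricted lifting both gaps are bounded by an absolute constant. The covering results remain true when the original inequality is added to the relaxation.

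## 0. Introduction

Wolsey [14] showed how to raise a facet through a variable fixed at one, complementing the operation of Padberg [13] for a variable fixed at zero. He classified inequalities according to whether the whole integer hull comes from their own covers (type b), whether covers in lower dimension are also needed (type c), or whether some facet cannot be obtained by lifting (type d). In this paper we ask how far the lifted facets can be from the hull, and how the answer depends on the interleaving of the two operations.

Lifted covers go back to [4, 11, 13, 14]. The previous worst-case results known to us concern the size of branch-and-cut trees [10, 12] and the complexity of separation and of computing coefficients [7, 10]. For covering objectives, the knapsack cover inequalities of Carr et al. [6] have gap 2, but they are in general neither facets nor lifted covers. Inequalities of bounded pitch, which include the unlifted covers, have gap $\Omega(\sqrt n)$ [8]. We know of no earlier constant bound for lifted covers, and of no result showing that every fixed number of alternations is insufficient.

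The main theorem is stated in Section 1. In Sections 2–4 we construct lifted facets that are nearly proportional to the given inequality, and deduce the upper bounds. In Sections 5 and 6 we give inequalities for which no choice of cover or order does substantially better. Section 7 treats up-lifting alone.

## 1. Definitions and notation

We consider
$$\sum_{j\in N}a_jx_j\le a_0,\qquad x_j\in\{0,1\},\tag{1}$$
where $0<a_j\le a_0<a(N)$. For any vector $v$ we write $v(S)=\sum_{j\in S}v_j$. We call $a_j$ the *size* of item $j$ and $a(S)$ the *mass* of $S$. The integer hull is $P$. With $y=\mathbf 1-x$ and $D=a(N)-a_0$, inequality (1) reads $ay\ge D$.

Items are ordered by increasing size, with ties broken in a fixed way. If $a(Y)>t$, the *$t$-segment* of $Y$ is its shortest initial segment of mass greater than $t$.

**Definition 1.1.** A *lifting sequence* starts from disjoint sets $C,F\subseteq N$ with $|C|\ge2$ and
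$$a(C)>a_0-a(F)\ge a(C-j)\quad\text{for all }j\in C.$$
At each stage there is a set $U$ of *free* items, a *capacity* $b=a_0-a(F\setminus U)$, and an inequality $\sum_{j\in U}\alpha_jx_j\le\alpha_0$. Initially $U=C$ and the inequality is $x(C)\le|C|-1$. Put
$$V(t)=\max\{\alpha(T):T\subseteq U,\ a(T)\le t\}.$$
A step adds one item $j$ to $U$.

(i) In an *up step*, $j\notin F$, $a_j\le b$ and $\alpha_j=\alpha_0-V(b-a_j)$.

(ii) In a *down step*, $j\in F$ and $\alpha_j=V(b+a_j)-\alpha_0$. Then $\alpha_0$ is increased by $\alpha_j$.

The sequence is *complete* when $U=N$.

The coefficients are non-negative integers. A complete sequence gives a facet of $P$ [14, Theorem 2.1 and Corollary 2.2]. Once $F\subseteq U$, the sequence can be completed by up steps.

A *round* is a maximal run of down steps. We also divide a sequence into *phases*, which may be empty. The items of $C$ form phase 0, the odd phases consist of up steps, and phases $2,4,\dots$ consist of down steps. Thus a sequence has at most $d$ rounds exactly when it can be made to end by phase $2d+1$.

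**Definition 1.2.** $P_d$ is the set of $x\in[0,1]^N$ satisfying all facets given by complete sequences with at most $d$ rounds, where $d=0,1,\dots,\infty$. The *packing gap* $\gamma_d(n)$ and the *covering gap* $\delta_d(n)$ are the least numbers such that
$$\max_{x\in P_d}cx\le\gamma_d(n)\max_{x\in P}cx,\qquad \min_{x\in P}c(\mathbf 1-x)\le\delta_d(n)\min_{x\in P_d}c(\mathbf 1-x)$$
for all $c\ge0$ and all inequalities (1) with at most $n$ variables.

Wolsey's type b implies $P_0=P$, and type c corresponds to $P_\infty=P$. The up–down–up order of Gu, Nemhauser and Savelsbergh [9] has one round. Every cover inequality $y(S)\ge1$, where $a(S)>a_0$, is valid for $P_0$, since we may lift a minimal cover contained in $S$.

**Example 1.3** [14]. For $3x_1+2x_2+2x_3+x_4+x_5\le5$, take $F=\{3\}$ and $C=\{2,4,5\}$. Lifting item 1 up and item 3 down gives $2x_1+x_2+2x_3+x_4+x_5\le4$ in one round. The original inequality is a facet that no sequence gives, so $P_\infty\ne P$.

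**Definition 1.4.** For a positive integer $\nu$, let $\lambda_0(\nu)=\lceil\nu/2\rceil$, and let $\lambda_{k+1}(\nu)$ be the number of applications of $\lambda_k$ needed to reduce $\nu$ to 1. Thus $\lambda_1=\lceil\log_2\rceil$, $\lambda_2=\log^*$ and $\lambda_3=\log^{**}$. The *inverse Ackermann function* is $\kappa(\nu)=\min\{k\ge1:\lambda_k(\nu)\le3\}$.

These functions are standard; see [1]. Each $\lambda_k$ is non-decreasing, and $\lambda_{k+1}(\nu)=1+\lambda_{k+1}(\lambda_k(\nu))$ for $\nu\ge2$. It follows that $\lambda_{k+1}(\nu)\le\lambda_k(\nu)$, strictly when $\lambda_k(\nu)\ge4$, and that $\lambda_k(2\nu)\le\lambda_k(\nu)+1$.

**Theorem 1.5.** (i) $\delta_0(n)=\Theta(n)$ *and* $\gamma_0(n)=(1+o(1))\ln n/\ln\ln n$.

(ii) *There are absolute constants $K_1,K_2>0$ such that, for all integers $d\ge1$ and $n\ge2$,*
$$\frac{K_1}{d}\lambda_{2d}(n)\le\delta_d(n)\le K_2\lambda_{2d}(n),\qquad \frac{K_1}{d}\lambda_{2d+1}(n)\le\gamma_d(n)\le K_2\lambda_{2d+1}(n).$$

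(iii) *The lower bounds on $\delta_d$ in* (i) *and* (ii) *remain true if the constraint $ax\le a_0$ is added to $P_d$, even for inequalities with $a_j\le D$ for all $j$.*

Part (iii) has no packing counterpart, because $ax\le a_0$ and the bounds already have packing gap at most 2.

**Corollary 1.6.** *If $2d\ge\kappa(n)$, and in particular if $d=\infty$, both gaps are at most $3K_2$. If $d=d(n)$ satisfies $2d\le\kappa(n)-4$ for all large $n$, both gaps tend to infinity.*

**Proof.** The first statement is immediate. For the second, the gaps are non-increasing in $d$, so take $d=\lfloor\kappa(n)/2\rfloor-2$, which tends to infinity. Let $k\in\{2d,2d+1\}$ and $m=\lambda_k(n)$. Since $k+2<\kappa(n)$, we obtain in turn
$$\lambda_{k+2}(n)\ge4,\qquad \lambda_{k+1}(n)\ge5,\qquad \lambda_{k+1}(m)\ge4,\qquad \lambda_1(m)\ge k+4.$$
Hence $m\ge2^k$, and $m/d\to\infty$. ∎

## 2. Bounds on lifted coefficients

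At any stage, call $T\subseteq U$ *tight* if $a(T)\le b$ and $\alpha(T)=\alpha_0$. A tight set can be *carried forward*: it is left unchanged at an up step, and $j$ is added to it at a down step on $j$. It stays tight, and $b-a(T)$ does not change. The set attaining the maximum in a step shows that after an up step on $j$ some tight set contains $j$, and that after a down step on $j$ some tight set omits $j$.

Fix $j_0\in C$ and put
$$Z=(C-j_0)\cup(F\cap U),\qquad W=U\setminus Z.$$
Then $Z$ is always tight and $a(Z+j_0)>b$. Up steps leave $Z$ unchanged, and down steps leave $W$ unchanged. In the variables $y$ the current inequality is
$$\sum_{j\in U}\alpha_jy_j\ge\alpha(W).\tag{2}$$

The next two lemmas refer to the stage just before $j$ is lifted.

**Lemma 2.1.** *Let $T$ be tight.*

(i) *If $j$ is lifted up, $S\subseteq T$ and $a(T\setminus S)\le b-a_j$, then $\alpha_j\le\alpha(S)$.*

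(ii) *If $j$ is lifted down, $S\subseteq U\setminus T$ and $a(S)\le a_j$, then $\alpha(S)\le\alpha_j\le\alpha(W)$.*

**Proof.** In (i), $V(b-a_j)\ge\alpha(T\setminus S)$. In (ii), $\alpha(T\cup S)\le V(b+a_j)\le\alpha(U)=\alpha_0+\alpha(W)$. ∎

We call $\alpha_j/a_j$ the *ratio* of $j$.

**Lemma 2.2.** (i) *Suppose $j$ is lifted up, and all items of $Z+j_0$ have size at most $w\le a_j$ and ratio in $[r,R]$. Then*
$$r\max\{a_j-w,\ a_j/2\}\le\alpha_j\le R(a_j+w).$$

(ii) *Suppose $j$ is lifted down, and all items of $W$ have size at most $w$ and ratio in $[r,R]$. Then $\alpha_j\le R(a_j+w)$. If $a_j\le a(W)$, then also $\alpha_j\ge r(a_j-w)$.*

**Proof.** (i) Collect items of $Z$ until their mass reaches $a_j$ or $Z$ is exhausted. Lemma 2.1(i) gives the upper bound.

Let $X$ attain $V(b-a_j)$. The set $(Z+j_0)\setminus X$ has mass greater than $a_j$. Collect its items in decreasing order of size, stopping before their mass exceeds $a_j$. The resulting set $S$ has mass at least $\max\{a_j-w,a_j/2\}$. Since $a(X\cup S)\le b$, we have $\alpha_j\ge\alpha(S)$.

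(ii) Let $X$ attain $V(b+a_j)$. Delete items of $W$ from $X$ until its mass is at most $b$, which is possible because $a(Z)\le b$. The deleted mass is at most $a_j+w$, giving the upper bound. If $a_j\le a(W)$, some $S\subseteq W$ has mass in $[a_j-w,a_j]$, and Lemma 2.1(ii) applies with $T=Z$. ∎

## 3. Nearly proportional facets

Lemma 2.2 says that a large item inherits the ratio of small items on the opposite side of the partition $(Z,W)$. Alternation can therefore pass a ratio to ever larger items. An exact instance of this is Gu's Fibonacci example, reproduced in [7]. We show that every set of sufficient mass contains an approximate instance. The recursion on $k$ is of the kind used in [1, 2].

Put
$$\rho_q=4\prod_{i\ge q}\left(\frac{2^i+1}{2^i-1}\right)^2,\qquad \rho=\rho_1<\infty.$$

**Theorem 3.1.** *Let $k,q\ge1$ and $\nu\ge2$ be integers, and let $b>0$. Suppose the items of $Y$ have sizes in $[b/\nu,b/2]$, and*
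$$a(Y)\ge40q\lambda_k(\nu)\,b.$$
*Then for some $U\subseteq Y$ the inequality $\sum_{j\in U}a_jx_j\le b$ has a complete lifting sequence such that:*

(i) *all ratios lie in an interval $[r,R]$ with $r>0$ and $R\le\rho_qr$;*

(ii) *the sequence ends by phase $2\lfloor k/2\rfloor$;*

(iii) *if $k$ is even, then $a(W)\ge b$ at the end.*

**Proof.** Scale so that $b=1$. We use induction on $k$, for all $q$ and $\nu$ simultaneously.

Suppose first that the items of $Y$ with sizes in some interval $[w/2,w]$ have mass at least 3. Take $F=\emptyset$ and a minimal cover $C$ in their 1-segment. If $k$ is odd, let $U=C$. If $k$ is even, lift up the items of the interval that follow the segment; these have mass at least $3/2$. Their coefficients are positive by Lemma 2.2(i), and at most 2 by Lemma 2.1(i). So all ratios lie in $[1/w,4/w]$, and (i)–(iii) hold.

We may now assume that
$$\text{every interval }[w/2,w]\text{ carries mass less than }3.\tag{3}$$
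This gives $a(Y)<3\lambda_1(\nu)$, so $k\ge2$.

Let $Q=360(q+1)$. By (3), the items larger than $1/Q$ have mass at most $3\lceil\log_2Q\rceil\le30q$. Put $\nu_0=\nu$, $\nu_{i+1}=\lambda_{k-1}(\nu_i)$ and $\ell=\lambda_k(\nu)$, so that $\nu_\ell=1$. The intervals
$$\left[\frac1{Q\nu_i},\frac1{Q\nu_{i+1}}\right],\qquad 0\le i<\ell,$$
contain all the remaining sizes. One of them carries mass at least $(40q\ell-30q)/\ell\ge10q$. Fix it, and let $m=1/(Q\nu_{i+1})$ be its upper end.

Let $Y_1$ be the 1-segment of the items in this interval. Discard those following it whose size is less than $2^q$ times the largest size in $Y_1$. Let $Y_2$ be the 1-segment of what remains. Discard in the same way after $Y_2$, and call the rest $Y_3$. By (3), each discarded set has mass at most $3q$. Hence these sets exist, and
$$a(Y_3)\ge10q-6q-2(1+m)\ge1.$$
All sizes are at most $m$, so there is $L\subseteq Y_3$ with $b'=1-a(L)\in[2m,3m]$.

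The sizes in $Y_1$ lie in $[b'/(4\nu_i),b'/2]$. Also $\lambda_{k-1}(4\nu_i)\le\nu_{i+1}+2\le3\nu_{i+1}$, so
$$40(q+1)\lambda_{k-1}(4\nu_i)\,b'\le360(q+1)\nu_{i+1}m=1\le a(Y_1).$$
Apply the induction hypothesis to $Y_1$ with parameters $k-1$, $q+1$, $4\nu_i$ and $b'$. Adding $L$ to $F$ turns the resulting sequence into the beginning of a sequence for right-hand side 1.

If $k$ is even, that sequence ends by phase $k-2$. Lift $Y_2$ up in phase $k-1$, which is allowed since $m\le b'$. Now $a(W)\ge1$, which gives (iii). Then lift $L$ down in phase $k$.

If $k$ is odd, we already have $a(W)\ge b'\ge m$. Lift $L$ down at the end of phase $k-1$.

In each of the at most two new runs, Lemma 2.2 applies with $w\le2^{-q}a_j$, and $a_j\le a(W)$ in the down steps. Each run therefore enlarges the interval of ratios from $[r,R]$ to at most $[(1-2^{-q})r,(1+2^{-q})R]$. This proves (i). ∎

## 4. Upper bounds

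**Theorem 4.1.** $\gamma_d(n)\le80\lambda_{2d+1}(n)+4\rho+6$.

**Proof.** Scale so that $a_0=1$. Let $x\in P_d$ and $\Lambda=\lambda_{2d+1}(n)$. We first bound $ax$.

The items smaller than $1/n$ contribute at most 1. So do the items larger than $1/2$: if there are at least two, lifting up from the two smallest gives each of them a positive coefficient, with right-hand side 1.

If the other items have mass more than $40\Lambda$, let $Y$ be their $40\Lambda$-segment. Apply Theorem 3.1 with $k=2d+1$, $q=b=1$ and $\nu=n$, and complete the sequence in phase $2d+1$. Then $\alpha_0=\alpha(Z)\le R$. By Lemma 2.2(i), every item after $Y$ has $\alpha_j\ge ra_j/2$, so these items contribute at most $2\rho$.

In either case $ax\le M=40\Lambda+3+2\rho$. Thus $x/M$ lies in the linear relaxation of (1), whose packing gap is at most 2. ∎

For covering objectives we use the following result of Carr et al. [6]; see [5] for this form, without upper bounds on the variables. For $A\subseteq N$ put $D_A=D-a(A)$. *If $y\ge0$ satisfies*
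$$\sum_{j\notin A}\min\{a_j,D_A\}\,y_j\ge D_A\qquad\text{whenever }D_A>0,\tag{4}$$
*then for every $c\ge0$ some set of mass at least $D$ has cost at most $2cy$.*

**Theorem 4.2.** *For $d\ge1$, $\ \delta_d(n)\le640(2\rho+3)\lambda_{2d}(n)$.*

**Proof.** Put $\Lambda=\lambda_{2d}(n)$, $\theta=1/(320\Lambda)$ and $\varepsilon=1/(2\rho+3)$. Let $x\in P_d$ and $y=\mathbf 1-x$. It suffices to show that $y/(\varepsilon\theta)$ satisfies (4).

A complete sequence for the inequality with $A$ deleted extends by up steps to one for (1). So the restriction of $x$ lies in the polytope $P_d$ of that smaller inequality, and we may assume $A=\emptyset$. Scale so that $D=1$, and suppose that
$$\sum_j\min\{a_j,1\}\,y_j<\varepsilon\theta.\tag{5}$$
Let $H=\{j:a_j>\theta/2\}$, and call the other items *light*. By (5), $y(H)<2\varepsilon<1$. Hence $H$ is not a cover, and $\Delta=a_0-a(H)\ge0$. The light items have mass $1+\Delta$.

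In each of the two cases below we construct a sequence that exhausts $F$ by lifting $H$ down at the end of phase $2d$. Its inequality is valid for $P_d$, because completing it only adds non-negative terms on the left. By (2) and Lemma 2.1(ii),
$$\sum_{j\in U\setminus H}\alpha_jy_j\ge(1-2\varepsilon)\alpha(W).\tag{6}$$

*Case (a): $\Delta\ge\theta$.* Discard the light items smaller than $2\theta/n$, which have mass at most $2\theta$. Let $Y$ be the $\frac14$-segment of the other light items. The light items after $Y$ have mass at least $\Delta$, so they contain a set $L$ with $b=\Delta-a(L)\in[\theta,2\theta]$.

As $40\Lambda b\le\frac14$, Theorem 3.1 applies to $Y$ with $k=2d$, $q=1$ and $\nu=n$. Add $L\cup H$ to $F$, and lift down $L$ and then $H$. By Lemma 2.2(ii), $\alpha_j\le2Ra_j$ on $U\setminus H$. Moreover $\alpha(W)\ge r\theta$. Now (5) and (6) give $2\rho\varepsilon\ge1-2\varepsilon$, which is false.

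*Case (b): $\Delta<\theta$.* Discard the light items with $y_j\ge\varepsilon$, which by (5) have mass less than $\theta$. At most one remaining light item is larger than $\Delta/2$, since two of them would form with $H$ a cover of $y$-value less than $4\varepsilon<1$. Discard it, and also the items smaller than $\Delta/n$. The set $Y$ of light items that is left has mass at least $1-3\theta\ge40\Lambda\Delta$. In particular it is non-empty, so $\Delta>0$.

Apply Theorem 3.1 as before, now with $b=\Delta$. Add $H$ to $F$ and lift it down. As $\alpha(W)\ge r\Delta$, the left side of (6) is at most
$$\varepsilon\,(R\Delta+\alpha(W))\le\varepsilon(\rho+1)\,\alpha(W).$$
Thus $\varepsilon(\rho+3)\ge1$, which is again false. ∎

## 5. Nested blocks

We now construct items among which one phase can spread a ratio through only one further level of a hierarchy. The sizes are a rapidly decreasing version of the repeated averages of Argyros, Mercourakis and Tsarpalias [3].

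**Definition 5.1.** Fix integers $k\ge2$ and $G\ge100k$. During the construction, $u$ denotes the largest of $G$ and the reciprocals of all masses assigned so far.

A *block of order* 0 and mass $\mu$ is one item of size $\mu$. To create a *block of order* $i\ge1$ and mass $\mu$, set $p=u^{16}$ using the current $u$. Then create, one after another, $p$ blocks of order $i-1$, each of mass $\mu/p$.

The set $N(k,G)$ consists of $G$ successively created blocks of order $k$ and mass 1.

Its total mass is $G$, and all its sizes are at most $G^{-16}$. If item $j$ is created before a block $B'$, then
$$a(B)\le a_j^{16}\quad\text{for every block }B\subsetneq B'.\tag{7}$$
Thus the blocks of order 1 are exactly the classes of items of equal size, and they are created in decreasing order of size. Distinct sizes $s'<s$ satisfy $s'\le s^{16}$.

**Lemma 5.2.** $\lambda_k(|N(k,G)|+2)\le4G$.

**Proof.** Creating a block of order $i$ raises $u$ to at most $\Phi_i(u)$. Here $\Phi_1(u)=u^{17}$, and $\Phi_i(u)$ is the result of applying $\Phi_{i-1}$ to $u^{17}$ a total of $u^{16}$ times. As $u\ge200$, we have $\lambda_1(u^{17})\le u$.

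We claim that $\lambda_i(\Phi_i(u))\le\lambda_i(u)+3$ for $i\ge2$. For $i=2$, two applications of $\lambda_1$ reduce $\Phi_2(u)=u^{17^{u^{16}+1}}$ to at most $u^{17}$, and a third reduces it to at most $u$. For $i>2$, induction gives
$$\lambda_{i-1}(\Phi_i(u))\le u+3u^{16}\le u^{17},$$
and one more application of $\lambda_{i-1}$ gives at most $u$. This proves the claim.

The final $u$ therefore has $\lambda_k(u)\le\lambda_k(G)+3G\le4G-1$. Finally, $|N(k,G)|+2\le Gu+2\le u^{17}$ and $\lambda_k(u^{17})\le\lambda_k(u)+1$. ∎

For the rest of this section, fix any lifting sequence, complete or not, that ends by phase $k$ and whose free items all lie in $N(k,G)$. Let the *price* $\pi_j$ of a free item be $\alpha_j$ divided by the final value of $\alpha(U)$. The prices sum to 1. Let $p_h$ be the largest price and $b_h$ the capacity at the end of phase $h$. By integrality, every positive price is at least $p_0$.

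Call $j$ *dear* if $\pi_j>a_j^2$, and *very dear* if $\pi_j\ge\sqrt{a_j}$.

**Definition 5.3.** A size $s$ occurring in $N(k,G)$ is *special* if one of the following holds for some $0\le h\le k$:

(a) $s^5\le p_h\le2\sqrt s$;

(b) $s\le b_h<2s$;

(c) $s$ is the largest size of a free item at the end of phase $h$.

A block is *special* if it contains an item of special size. For $1\le i\le k$, the set $X_i$ consists of the very dear items and the items in special blocks of order $i$.

For a given $h$, each condition holds for at most one size. So there are at most $3k+3$ special blocks of each positive order. Clearly $X_1\subseteq\dots\subseteq X_k$.

**Lemma 5.4.** (i) $a(X_k)\le3k+\frac72$.

(ii) *Let $1\le i<k$, and let $s$ be the size of an item lying in no special block of order $i+1$. Then the items of $X_i$ smaller than $s$ have mass at most $s$.*

**Proof.** A very dear item has $a_j\le\pi_j\sqrt{a_j}$. So the very dear items of size at most $t$ have mass at most $\sqrt t$. This gives (i).

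In (ii), the very dear items contribute at most $s^8$. Let $B$ be a special block of order $i$ containing an item smaller than $s$. The block of order $i+1$ containing $B$ is special, so it does not contain the items of size $s$. It was therefore created after them, and $a(B)\le s^{16}$ by (7). The total is at most $s^8+Gs^{16}\le s$. ∎

**Theorem 5.5.** *For $h\le k-1$, every dear item of phase $h$ belongs to $X_{h+1}$. If $k$ is odd and $b_{k-1}\ge3k+4$, every dear item of phase $k$ belongs to $X_k$.*

**Proof.** We prove both statements by induction on $h$. Let $\ell=\min\{h+1,k\}$. Suppose $j\notin X_\ell$ is a dear item of phase $h$, and put $s=a_j$. Then $s$ is not special, and
$$s^2<\pi_j<\sqrt s.\tag{8}$$
By condition (a), each $p_i$ is less than $s^5$ or greater than $2\sqrt s$. As $p_0\le\pi_j\le p_h$, we have $p_0<s^5$ and $p_h>2\sqrt s$. In particular $h\ge1$ and $\ell\ge2$. By induction and Lemma 5.4(ii),
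$$\text{the dear items of phases }0,\dots,\ell-2\text{ that are smaller than }s\text{ have mass at most }s.\tag{9}$$

*Suppose $h$ is even.* Then $\ell=h+1$. Let $i$ be the first phase with $p_i>2\sqrt s$, so that $1\le i\le h$. Let $E$ be the set of items of phases before $i$.

Every price in $E$ is less than $s^5$. So the dear items of $E$ are smaller than $s$, and they have mass at most $s$ by (9). Any other $e\in E$ has $\pi_e\le\min\{a_e^2,s^5\}\le a_es^{5/2}$. These other items therefore have total price at most $Gs^{5/2}\le\sqrt s$.

At some stage before $j$ is lifted, there are a tight set $T$ and a set $S\subseteq E\setminus T$ with $\pi(S)\ge p_i$:

- If $i$ is even, take $T=Z$ and $S=W$ at the start of phase $i$, and use the upper bound in Lemma 2.1(ii).
- If $i$ is odd, consider the stage just after an item of price $p_i$ is lifted. Take a tight set $T$ containing that item, and let $S=Z\setminus T$. Then $\pi(S)=\pi(T\setminus Z)\ge p_i$.

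The dear items of $S$ have mass at most $s$ and total price greater than $\sqrt s$. They stay outside $T$ when it is carried forward. Lemma 2.1(ii) gives $\pi_j>\sqrt s$, contradicting (8).

*Suppose $h$ is odd.* Let $i$ be the first even index with $b_i\ge s$. Since $j$ could be lifted up, $i\le h-1$. By condition (b), $b_i\ge2s$. We shall find, at the end of phase $i$, a tight set $T$ and a set $S\subseteq T$ with
$$\pi(S)\le s^2,\qquad a(T\setminus S)\le b_i-s.\tag{10}$$
Carrying $T$ forward and applying Lemma 2.1(i) then gives $\pi_j\le s^2$, contradicting (8).

Observe that the items smaller than $s$ that are not dear have total price at most $Gs^{16}\le s^2$. Let $e$ be a largest free item at the end of phase $i$. By condition (c), $a_e\ne s$.

*Case 1: $a_e<s$.* Take $T=Z$, and let $S$ consist of its items that are not dear. If $i\le\ell-2$, then (9) gives $a(T\setminus S)\le s\le b_i-s$. Otherwise $h=k$ and $i=k-1$. Then $T\setminus S\subseteq X_k$ by induction, and $a(X_k)\le3k+\frac72\le b_i-s$.

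*Case 2: $a_e>s$ and $i=0$.* Take $T=C-e'$ for some $e'\in C-e$, and take $S=\{e\}$. Its price is $p_0<s^5$.

*Case 3: $a_e>s$ and $i\ge2$.* Every item of an earlier phase, and in particular every item of $W$, has size at most $b_{i-2}<s$. Hence $e$ was lifted down in phase $i$, and some tight set $T$ omits it. Let $S$ consist of the items of $T\cap W$ that are not dear. Since $i-1\le\ell-2$ and $a_e\ge2s$, (9) gives
$$a(T\setminus S)\le a(Z)-a_e+s\le b_i-s.$$

Thus (10) holds in every case. ∎

## 6. Lower bounds

Let $d\ge1$, and let $k=2d+1$ for packing and $k=2d$ for covering. If $\lambda_k(n)\le400k$, the lower bounds in Theorem 1.5(ii) and (iii) hold for small $K_1$, because a gap is at least 1. Otherwise take $G=\lfloor(\lambda_k(n)-1)/4\rfloor\ge100k$. By Lemma 5.2, $|N(k,G)|+2<n$. So it suffices to exhibit gaps $\Omega(G/k)$.

**Theorem 6.1.** *Let $k=2d+1$. For the items $N(k,G)$ and $a_0=3k+4$, the packing gap of $P_d$ is at least $G/(6k+8)$.*

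**Proof.** Consider a complete sequence with at most $d$ rounds. It ends by phase $k$, and $b_{k-1}=a_0$. By Theorem 5.5 and Lemma 5.4(i), the dear items form a feasible set, so their coefficients sum to at most $\alpha_0$. The other items have total price at most $\sum_j a_j^2\le G^{-15}<\frac12$. Hence $\alpha(N)\le2\alpha_0$.

It follows that $(\frac12,\dots,\frac12)\in P_d$. For $c=a$ this point has value $G/2$, while the integer optimum is at most $3k+4$. ∎

For covering we add two large items, a device adapted from [8, Lemma 6]. Start with any set of *old* items, of sizes at most 1 and total mass $G\ge2$. Add items $f$ and $g$, and put
$$a_f=G^2-G/2,\qquad a_g=G^2,\qquad a_0=G^2+G/2.$$
Then $D=G^2$, all sizes are at most $D$, and $N-g$ is feasible. Put $c_f=0$, $c_g=G/2$, and $c_j=a_j$ for the old items. Every set of mass at least $D$ costs at least $G/2$.

For $2/G\le\tau\le1$, define $y^\tau$ by $y^\tau_f=1$ and $y^\tau_j=\tau$ for $j\ne f$. It satisfies $ay\ge D$ and has cost $3G\tau/2$. Therefore
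$$\mathbf 1-y^\tau\in P_d\ \text{ implies a covering gap of at least }1/(3\tau),\tag{11}$$
even when $ax\le a_0$ is added to $P_d$.

**Lemma 6.2.** *In every complete sequence for this inequality, $g\in C\cup F$, and the items lifted up after $g$ is free have coefficient zero. If $g\in C$, then $y^\tau$ satisfies the resulting facet.*

**Proof.** The set $C\cup F$ is infeasible, so it contains $g$. Once $g$ is free, some tight set $T$ omits it. If $j$ is then lifted up, $T\cup(F\setminus U)\cup\{j\}$ omits $g$ and is feasible. Lemma 2.1(i) with $S=\emptyset$ gives $\alpha_j=0$.

If $g\in C$, it follows that $\alpha(W)=1$ throughout. By (2), the support of the facet is then a cover. A cover contains either $f$ or more than $G/2$ old items, so $\alpha y^\tau\ge1$. ∎

**Theorem 6.3.** *Let $k=2d$, take $N(k,G)$ as the old items, and put $m=\lfloor(G/2-1)/(3k+5)\rfloor$. Then the covering gap of $P_d$ is at least $m/6$, even when $ax\le a_0$ is added.*

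**Proof.** Put $\tau=2/m$, which lies in $[2/G,1]$. By (11) and Lemma 6.2, we need only show that $y^\tau$ satisfies (2) for complete sequences with $g\in F$ and at most $d$ rounds.

Until $g$ is lifted, the capacity is at most $G/2<a_f$. So $f\notin C\cup F$, only old items are free before $g$, and $\alpha_f=0$. By Lemma 6.2, every item of the final $W$ with a positive coefficient became free before $g$, in a phase at most $k-1$.

Apply Theorem 5.5 to the part of the sequence before $g$. Let $X$ be the set of its dear items that lie in $W$. Then
$$a(X)\le3k+4,\qquad \alpha(W\setminus X)\le G^{-15}\alpha(N).$$
At the end $a(Z+j_0)>a_0$, so the old items in $Z$ have mass more than $G/2-1$. They contain $m$ disjoint sets, each of mass at least $3k+4$. Replacing one such set $S$ by $X$ in $Z$ preserves feasibility, so $\alpha(X)\le\alpha(S)$. Hence $\alpha(X)\le\alpha(N)/m$, and
$$\alpha(W)\le(1/m+G^{-15})\,\alpha(N)\le\tau\alpha(N)=\alpha y^\tau.\qquad∎$$

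Together with Section 4, this proves Theorem 1.5(ii), and part (iii) for $d\ge1$.

## 7. Up-lifting alone

**Theorem 7.1.** *For $n\ge4$, $\ (n-2)/6\le\delta_0(n)\le n$. The lower bound holds under the conditions of Theorem* 1.5(iii).

**Proof.** If $\mathbf 1-y\in P_0$, the set $\{j:y_j<1/n\}$ is not a cover. Its complement therefore has mass at least $D$, and it costs at most $n\,cy$.

For the lower bound, take $G=n-2$ old items of size 1, and $\tau=2/G$. Since $F=\emptyset$, Lemma 6.2 and (11) apply. ∎

**Theorem 7.2.** $\gamma_0(n)=(1+o(1))\ln n/\ln\ln n$.

**Proof.** Throughout, $a_0=1$.

*Upper bound.* Let $x\in P_0$, let $z$ be the integer optimum for $c$, and let $\beta\ge2$.

The variables of the items larger than $1/\beta$ sum to at most $2\beta+1$. This is clear if their mass is at most 1. Otherwise their 1-segment has at most $\beta+1$ items. Lifting a minimal cover in that segment gives $\alpha_0\le\beta$, and a positive coefficient to every later item. As each $c_j\le z$, these items contribute at most $(2\beta+1)z$ to $cx$.

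Among the other items, those smaller than $1/n$ have mass at most 1. Group the rest by the intervals $(\beta^{-i-1},\beta^{-i}]$, $1\le i\le\ln n/\ln\beta$. If some group has mass more than 1, take the one with the smallest sizes, and lift a minimal cover in its 1-segment. Let $w$ be the largest size in the cover. Then $\alpha_0\le\beta/w$, and by Lemma 2.2(i) every item after the segment has $\alpha_j\ge a_j/(2w)$.

In all cases, the items of size at most $1/\beta$ thus contribute at most
$$M=\ln n/\ln\beta+2\beta+3$$
to $ax$. On these items, greedy rounding shows that the linear relaxation of (1) has value at most $z/(1-1/\beta)$. Hence
$$\gamma_0(n)\le\frac{M}{1-1/\beta}+2\beta+1.$$
Now take $\beta=\ln n/(\ln\ln n)^2$.

*Lower bound.* For a large integer $G$, put $q=\lceil\ln G\rceil$ and $\beta=Gq^2$. For $t=1,\dots,G$, let class $t$ consist of $(1-1/q)\beta^t$ items of size $\beta^{-t}$. We show that every facet lifted from a minimal cover $C$, with $F=\emptyset$, has
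$$\alpha(N)\le(1+4/q)\,\alpha_0.\tag{12}$$

Let $h$ be the first index for which the part $C'$ of $C$ in classes $1,\dots,h$ has mass at least $1/(2q)$. Then $a(C')<1-1/(2q)$, so $a(C\setminus C')>1/(2q)$. Consequently
$$\alpha_0\ge|C\setminus C'|\ge\beta^{h+1}/(2q).$$
Choose $j_0\in C\setminus C'$. Since $a(C')\ge1/\beta$, room for any item can be made in $Z$ by removing items of $C'$. Lemma 2.1(i) then gives $\alpha_j\le\beta^{h-t}$ in class $t\le h$, and $\alpha_j\le1$ in the classes $t>h$. The classes $t\le h$ therefore contribute at most $G\beta^h\le2\alpha_0/q$ to $\alpha(N)$.

Among the items of the classes $t>h$ with coefficient 1, take the longest feasible initial segment. It has at most $\alpha_0$ items. Suppose there is a next such item, in class $v$. Then the segment has mass more than $1-1/\beta$, of which at least $1/(2q)$ lies in the classes $t>v$. Hence $\alpha_0\ge\beta^{v+1}/(2q)$, and at most $G\beta^v\le2\alpha_0/q$ items follow the segment. This proves (12).

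The point with all coordinates $(1+4/q)^{-1}$ therefore lies in $P_0$, and $c=a$ gives a gap of at least $(1-o(1))G$. There are at most $G\beta^G=\exp((1+o(1))G\ln G)$ items. So we may take $G=(1-o(1))\ln n/\ln\ln n$. ∎

This completes the proof of Theorem 1.5.

## 8. Conclusions

The lifting procedures of [14] need not produce the integer hull, but they always approximate it within a constant factor, for both packing and covering objectives. This depends on alternating the two operations. No fixed number of rounds is enough, and the number required is $\kappa(n)/2+O(1)$.

We have not optimized the constants, and a factor of order $d$ remains between the bounds of Theorem 1.5(ii). The exact values of $\sup_n\gamma_\infty(n)$ and $\sup_n\delta_\infty(n)$ are open; both exceed 1 by Example 1.3. The examples of Section 5 are enormous, and they are not evidence against the use of one round in computation.
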